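\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pr}[2]{\langle #1, #2\rangle}
\newcommand{\bigO}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Row selection and the noise threshold of the Kaczmarz solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a noisy linear system, the randomized Kaczmarz method converges only up to an error threshold. For well-conditioned systems in $n$ unknowns, the threshold is about $\sqrt n$ times the noise level. We ask whether a better choice of rows can lower it when the noise is random, the steps are unrelaxed, and the choice may depend on the matrix but not on the right-hand side. For Gaussian matrices with $m\le\exp(n^{1/8})$ rows we prove that, with high probability, no sequence of rows, however long, takes a random starting error below a constant fraction of the threshold. The same holds for Bernoulli matrices and sequences of length at most $\exp(n^{1/8})$. For Gaussian matrices and sequences of length $\bigO(n)$, even the constant cannot be improved as $n\to\infty$. In contrast, on partial Fourier matrices with $m\gg n$ equispaced nodes, cycling through the rows in sorted order lowers the limiting mean square error from $n$ to $1+(1+o(1))n^2/m$ times the noise variance. This is asymptotically the least possible for any matrix and any order.
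\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method \cite{K} solves an overdetermined system $Ax=b$ by enforcing one equation at a time. Let $a_1,\dots,a_m\in\R^n$ be the rows of $A$. Rescaling an equation does not move its hyperplane, so we take the rows to be unit vectors. Suppose that only $b+r$ is observed, where $r$ is a noise vector. Given indices $i_1,i_2,\dots$, the method computes
\begin{equation}\label{step}
x_t=x_{t-1}+\big(b_{i_t}+r_{i_t}-\pr{a_{i_t}}{x_{t-1}}\big)a_{i_t}.
\end{equation}
Once $x_0$ is given, the only freedom is the choice of indices. This choice is known to affect the speed of the method. We study how much it can affect the accuracy.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values.

\subsection{Randomized Kaczmarz and its threshold}
Strohmer and Vershynin \cite{SV} draw the indices independently, and uniformly when the rows have equal norms. For this rule Needell \cite{N} proved that
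\begin{equation}\label{needell}
\E\|x_k-x\|\le\Big(1-\frac1R\Big)^{k/2}\|x_0-x\|+\sqrt R\,\gamma ,
\end{equation}
where $R=\|A\|_F^2/\sigma_{\min}(A)^2$ and $\gamma=\max_i|r_i|$. The identity matrix shows that the threshold $\sqrt R\gamma$ is sharp, but on that matrix least squares does no better. The experiments in \cite{N} concern a different situation: tall Gaussian, Bernoulli and partial Fourier matrices with independent noise. For such matrices with $m\gg n$, the threshold is of order $\gamma\sqrt n$, while the least squares error is of order $\gamma n/\sqrt m$. It is also noted in \cite{N} that the selection rule is not optimal. Can a better rule close this gap?

The bound \eqref{needell} has been refined in \cite{ZF,BB}, and the mean square error of independent sampling was computed exactly in \cite{WAL}. The usual ways of passing the threshold all modify the method. They shorten the steps \cite{CEG,MM}, add column operations \cite{ZF}, or average \cite{EGW,SR}. Some particular orders have been examined as well: see \cite{HH} for the propagation of noise by the cyclic method, \cite{DABR} for shuffling schemes on Gaussian data, and \cite{BL} for experiments on noisy samples of bandlimited signals.

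Much less is known about arbitrary sequences of rows. The iterates always stay bounded \cite{ADW}, but noiseless trajectories can be exponentially long in $n$ even when the rows are well conditioned \cite{Ea}. The only lower bound we know that covers every sequence is the one of order $\gamma n/\sqrt m$, which holds for all linear estimators.

In this paper we show that the answer depends on the matrix, and that $R$ does not determine it. We consider random noise and rules that do not look at the right-hand side. On Gaussian matrices with at most $\exp(n^{1/8})$ rows, we raise the lower bound to the optimal order $\gamma\sqrt n$, for sequences of every length. We do the same on Bernoulli matrices for sequences of length at most $\exp(n^{1/8})$. For $\bigO(n)$ steps on Gaussian matrices we also find the sharp constant. On sufficiently oversampled partial Fourier matrices, however, the threshold is caused by the random order. With the rows sorted, the plain iteration \eqref{step} has the mean square error of least squares up to a factor $2+o(1)$, apart from the noise of the single equation enforced last.

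\section{Main Results}

We call a finite sequence $w=(i_1,\dots,i_k)$ a \emph{word}. Put $Q_i=I-a_ia_i^*$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Running \eqref{step} along $w$ gives
$$
x_k-x=W(x_0-x)+Br,
$$
where
$$
W=Q_{i_k}\cdots Q_{i_1},\qquad B=\sum_{t=1}^k u_te_{i_t}^*,\qquad u_t=Q_{i_k}\cdots Q_{i_{t+1}}a_{i_t}.
$$
We measure the quality of a word by
$$
\cE(w)=\|W\|_F^2+\|B\|_F^2 .
$$
If the entries of $r$ and of $x_0-x$ are independent, with mean zero and variance $\gamma^2$, then $\E\|x_k-x\|^2=\gamma^2\cE(w)$. Thus the method starts at the error level $\gamma\sqrt n$, and we ask whether it can go lower. A larger initial variance only increases the error. For a rule that converges on noiseless data, $W$ tends to zero and the starting point plays no role in the limit.

We begin with two small examples. Telescoping gives
\begin{equation}\label{tele}
BA=I-W,\qquad WW^*+\sum_t u_tu_t^*=I .
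\end{equation}
Taking the trace of the second identity, we find that
\begin{equation}\label{cross}
\cE(w)=n+2\sum_{t<t',\ i_t=i_{t'}}\pr{u_t}{u_{t'}} .
\end{equation}
So a word with no repeated index has $\cE(w)=n$, on every matrix. But $r$ is drawn only once, so repeating an equation can cancel noise that it introduced earlier. For instance, take three unit vectors in $\R^2$ at mutual angles $2\pi/3$. Alternate between the first two for a long time, and then use the third. In the limit the error has components $r_3$ and $(r_1-r_2)/\sqrt3$, so $\cE(w)\to5/3<2$.

Our first two theorems limit such cancellation. A \emph{Gaussian} matrix has independent standard normal entries. A \emph{Bernoulli} matrix has independent entries, all uniform on $\{0,1\}$ or all uniform on $\{-1,1\}$. In each case the rows are then normalized. \emph{With high probability} means with probability tending to one as $n\to\infty$.

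\begin{theorem}[No order removes the threshold]\label{long}
There is an absolute constant $c>0$ such that the following holds with high probability when $n\le m\le\exp(n^{1/8})$.
\begin{enumerate}
\item[(i)] If $A$ is Gaussian, then $\cE(w)\ge cn$ for every word $w$.
\item[(ii)] If $A$ is Bernoulli, then $\cE(w)\ge cn$ for every word $w$ of length at most $\exp(n^{1/8})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The sharp constant]\label{short}
Fix $T\ge1$ and $\varepsilon>0$. Let $A$ be Gaussian with $m\ge n$ and $\log m=o(n)$. With high probability, $\cE(w)\ge(1-\varepsilon)n$ for every word $w$ of length at most $Tn$.
\end{theorem}

\begin{remark}
The bounds hold for all the stated words at once, so the word may be random and may depend on $A$ in any way. If the entries of $r$ and $x_0-x$ are independent signs times $\gamma$, the Khintchine--Kahane inequality \cite{LO} gives $\E\|x_k-x\|\ge\gamma\sqrt{\cE(w)/2}$. For $m\gg n$, Theorem~\ref{long} therefore matches the threshold in \eqref{needell} up to a constant.
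\end{remark}

For comparison, every nonempty word on every matrix with unit rows, real or complex, satisfies
\begin{equation}\label{trivial}
\cE(w)\ge1+\frac{(n-1)^2}{m+n}.
\end{equation}
Indeed, if $i$ is the last index, then $a_i^*W=0$ and $a_i^*B=e_i^*$. Hence $\cE(w)=1+\|Q_i[W,B]\|_F^2$, and \eqref{trivial} follows from $n-1=\tr Q_i(W+BA)$ by the Cauchy--Schwarz inequality. When $A^*A=\frac mnI$, the mean square error of least squares is $\gamma^2n^2/m$.

Our third theorem shows that \eqref{trivial} is asymptotically attained. Let $n=2d+1$ and $0\le\tau_1<\dots<\tau_m<1$. The \emph{partial Fourier} matrix has entries $n^{-1/2}e^{2\pi i\nu\tau_j}$ for $1\le j\le m$ and $|\nu|\le d$, and we write $a_j^*$ for its $j$th row. Put $\tau_{m+1}=\tau_1+1$, $h_j=\tau_{j+1}-\tau_j$ and $h=\max_jh_j$.

\begin{theorem}[Sorting removes the threshold]\label{fourier}
Let $A$ be a partial Fourier matrix with $h\le1/(4\pi n)$. Let $w_k$ consist of the first $k$ terms of $1,\dots,m,1,\dots,m,\dots$. Then
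\begin{equation}\label{fbound}
\limsup_{k\to\infty}\cE(w_k)\le1+\bigg(n\Big(\sum_jh_j^2\Big)^{1/2}+4\pi n^2h^{3/2}+2\sqrt{nh\log(en)}\bigg)^2 .
\end{equation}
As $n\to\infty$, the right side is $1+(1+o(1))n^2/m$ for equispaced nodes with $m/n\to\infty$. For independent uniform nodes with $n\log^2n\le m\le\exp(n^{1/8})$, with high probability the condition on $h$ holds and the right side is $1+(2+o(1))n^2/m$.
\end{theorem}

In both of these cases $R=(1+o(1))n$, as for tall Gaussian matrices, and randomized Kaczmarz has $\E\,\cE(w)\ge(1-o(1))n$ at all times. We prove this and Theorem~\ref{fourier} in Section~\ref{sec:fourier}.

\begin{remark}
The constant obtained in Theorem~\ref{long} is very small, and we do not know the best constant for long words. Rules that inspect residuals are outside the scope of the lower bounds. Theorem~\ref{fourier} concerns limiting accuracy under random noise, and makes no claim about speed or about adversarial noise.
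\end{remark}

Before the proofs we collect some elementary facts. Rows are called distinct if their indices are distinct. The matrix $A_S$ consists of the rows indexed by $S$.

\begin{lemma}\label{basic}
Let $w$ be a word.
\begin{enumerate}
\item[(a)] If $w$ is $w'$ followed by $w''$, then $W=W''W'$ and $B=B''+W''B'$.
\item[(b)] Let $\mu\ge1$, and let $D$ be the coordinate projection onto a set of indices that each occur at most $\mu$ times in $w$. Then $\|[W,BD]\|\le\sqrt\mu$.
\item[(c)] List the distinct rows of $w$ by their times of last use $t_1>t_2>\cdots$. Let $d_j$ be the distance of the $j$th row from the span of its predecessors in this list. Then $u_{t_j}$ has distance at least $d_j$ from the span of $u_{t_1},\dots,u_{t_{j-1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. For (b), the matrix $[W,u_1,\dots,u_k]$ has norm one by \eqref{tele}. We obtain $[W,BD]$ from it by right multiplication with a $0/1$ matrix whose columns have disjoint supports of size at most $\mu$. For (c), the vectors $u_{t_j}-a_{i_{t_j}}$ and $u_{t_1},\dots,u_{t_{j-1}}$ all lie in the span of the rows used after time $t_j$.
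\end{proof}

\subsection{Words of arbitrary length}
The plan is to show that, in most directions, the output is determined by the last $\bigO(n)$ distinct equations. These are too few to average out the noise. The obstacle is that earlier steps may have amplified the older data enormously. We show that such amplification is confined to a tenth of the directions.

For real $j\ge0$ put $s_j(M)=\min\{\|M-M'\|:\rank M'\le j\}$. We use the standard inequalities
\begin{gather*}
s_{i+j}(M+M')\le s_i(M)+s_j(M'),\qquad s_{i+j}(MM')\le s_i(M)s_j(M'),\\
s_j(M)\le\|M\|_F/\sqrt j .
\end{gather*}
Call $A$ \emph{spread} if the following holds for each integer $j\in[n^{4/7},n/4]$. In every list of at most $n-j$ distinct rows, all but at most $j$ rows have distance at least $\frac14\sqrt{j/n}$ from the span of their predecessors.

\begin{lemma}\label{spread}
Gaussian and Bernoulli matrices with $m\le\exp(n^{1/8})$ are spread with high probability.
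\end{lemma}

\begin{proof}
Let $X$ be a row before normalization, and let $\sigma^2$ be the variance of its entries. With high probability all rows satisfy $0<\|X\|\le2\sigma\sqrt n$. If $V$ is a fixed subspace of codimension at least $j$, the small ball inequality \cite[Corollary~2.4]{RV} gives
$$
\Prob\big(\dist(X,V)<\tfrac\sigma2\sqrt j\big)\le2e^{-c_1j}
$$
with an absolute constant $c_1>0$. Expose the rows of a fixed list in order. The probability that this event occurs at $j$ or more positions, with $V$ the span of the predecessors, is at most $2^n(2e^{-c_1j})^j$. There are at most $(m+1)^n=\exp(\bigO(n^{9/8}))$ lists, and $j^2\ge n^{8/7}$. A union bound over the lists and over $j$ proves the claim.
\end{proof}

The first part of the next lemma adapts the determinant estimate of Meany \cite{Me}.

\begin{lemma}\label{round}
Let $A$ be spread, and let $p,q$ be integers with $n^{4/7}\le q\le p\le n/4$. Put $\phi=(p/(16n))^{n/p}$.
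\begin{enumerate}
\item[(a)] If $w$ is a concatenation of $L$ words, each with exactly $n-p$ distinct rows, then $s_{4p}(W)\le e^{-\phi L/8}$.
\item[(b)] If $w$ has at most $n-p$ distinct rows, then $s_{2q}(B)\le16(n/q)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $L=1$, and put $\eta=\frac14\sqrt{p/n}$. By Lemma~\ref{basic}(c), some $n-2p$ of the vectors $u_t$ span a volume of at least $\eta^n$. Let $U$ have these columns. By \eqref{tele}, $UU^*\preceq I-WW^*$. So the singular values of $U$ are at most one and have product at least $\eta^n$. All but $p$ of them are therefore at least $\eta^{n/p}=\sqrt\phi$. It follows that all but $3p$ singular values of $W$ are at most $\sqrt{1-\phi}$, and the product of the $4p$ largest is at most $e^{-\phi p/2}$. This product is submultiplicative, so for general $L$ it is at most $e^{-\phi pL/2}$. Now take the $4p$th root.

(b) Let $S$ be the set of indices of $w$, and put $\lambda=\frac18(q/n)^{3/2}$. We claim that $A_SA_S^*$ has fewer than $2q$ eigenvalues in $[0,\lambda^2]$. This suffices, because $\|BA\|\le2$ implies that $B$ has norm at most $2/\lambda$ on the span of the other eigenvectors.

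Suppose the claim fails. Then there is a $2q\times|S|$ matrix $Y$ with orthonormal rows and $\|YA_S\|\le\lambda$. By the Cauchy--Binet formula, some set $J\subset S$ of $2q$ columns has
$$
|\det Y_J|\ge\binom n{2q}^{-1/2}\ge\Big(\frac{2q}{en}\Big)^q .
$$
Let $P$ project onto the orthogonal complement of the rows in $S\setminus J$. Then $A_JP=Y_J^{-1}YA_SP$. All singular values of $Y_J^{-1}$ are at least one. Hence the product of the $q$ largest singular values of $A_JP$ is at most $\lambda^q/|\det Y_J|\le(\lambda en/(2q))^q$.

Now list the rows of $S\setminus J$ first and those of $J$ last. Since $A$ is spread, some $q$ rows of $A_JP$ span a volume of at least $(\frac14\sqrt{q/n})^q$. This is a lower bound for the same product. Thus $\lambda\ge\frac1{2e}(q/n)^{3/2}$, a contradiction.
\end{proof}

Given $p$, read a word backwards and cut it greedily into maximal segments with at most $n-p$ distinct rows. We call these segments \emph{rounds}. Each round except possibly the earliest has exactly $n-p$ distinct rows. Given $L$, write $w=w'w''$, where $w''$ consists of the last $L$ rounds. If there are at most $L$ rounds, then $w'$ is empty. By Lemma~\ref{basic}(a),
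\begin{equation}\label{split}
B=\sum_{l\le L}C_lB_l+W''B',\qquad\|C_l\|\le1,
\end{equation}
where $B_l$ belongs to the $l$th round from the end. Either $w'$ is empty and $B'=0$, or Lemma~\ref{round}(a) applies to $W''$.

Fix a class of words that is closed under taking initial segments, and let $K(j)$ be the supremum of $s_j(B)$ over the class. A very weak bound on $K$ improves itself to a constant.

\begin{lemma}\label{boot}
There is an absolute constant $K_0$ with the following property. If $A$ is spread and $K(n/20)\le\exp(n^{1/7})$, then $K(n/10)\le K_0$.
\end{lemma}

\begin{proof}
By \eqref{split} and Lemma~\ref{round},
$$
K(j+4p+2qL)\le16L(n/q)^{3/2}+e^{-\phi L/8}K(j).
$$
Let $H_0$ be a large absolute constant. Suppose that $K(j)\le e^H$ with $H_0\le H\le n^{1/7}$, and choose
$$
p=\lceil n/\sqrt{\log H}\rceil,\qquad q=\lceil n/H^3\rceil,\qquad L=\lceil H^2\rceil .
$$
Then $n^{4/7}\le q\le p\le n/4$ and $4p+2qL\le9n/\sqrt{\log H}$. Moreover
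$$
\phi\ge\big(16\sqrt{\log H}\big)^{-\sqrt{\log H}}\ge8/H .
$$
Therefore
$$
K\big(j+9n/\sqrt{\log H}\big)\le32H^{13/2}+1\le\exp(H^{1/4}).
$$
Start with $j=n/20$ and $H=n^{1/7}$, and repeat this step until $H<H_0$. Each step halves $\sqrt{\log H}$, so $j$ grows in total by at most $18n/\sqrt{\log H_0}\le n/20$. We may take $K_0=e^{H_0}$.
\end{proof}

\begin{lemma}\label{start}
Let $A$ be Gaussian with $n\le m\le\exp(n^{1/8})$. With high probability, $K(n/20)\le\exp(n^{1/7})$ for the class of all words.
\end{lemma}

\begin{proof}
A uniform unit vector lies within distance $\rho$ of a fixed subspace of codimension $j$ with probability at most $(\rho\sqrt{en/j})^j$; see \cite[Lemma~2.2]{DG}. Apply this with $j=1$ and with $j=p:=\lfloor n/80\rfloor$, each time with a union bound over at most $m^n$ choices. With high probability, every row has distance at least $e^{-n^2}$ from the span of any $n-1$ other rows, and at least $m^{-100}$ from the span of any $n-p$ other rows.

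The columns of the pseudoinverse $A_S^\dagger$ have norms equal to the reciprocals of such distances. For a word with index set $S$ and $|S|\le n$, the columns of $B$ indexed by $S$ form the matrix $(I-W)A_S^\dagger$, and the others vanish. So $\|B\|\le2\sqrt n\,e^{n^2}$ for such a word, and $\|B\|\le2\sqrt n\,m^{100}$ if $|S|\le n-p$.

If a word has exactly $n$ distinct rows, then $n$ of the vectors $u_t$ span a volume of at least $e^{-n^3}$ by Lemma~\ref{basic}(c). They form a matrix of norm at most one, so its least singular value is at least $e^{-n^3}$. Then \eqref{tele} gives $\|W\|\le1-\frac12e^{-2n^3}$. Cutting an arbitrary word into rounds of $n$ distinct rows and summing a geometric series, we get
$$
K(0)\le4\sqrt n\,e^{n^2+2n^3}\le e^{3n^3}.
$$
Finally, use \eqref{split} with rounds of $n-p$ rows and $L=n^4$. By Lemma~\ref{spread} we may assume that $A$ is spread. Since $\phi$ is bounded below, for large $n$ we have
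$$
K(4p)\le2n^{9/2}m^{100}+e^{3n^3-\phi n^4/8}\le\exp(n^{1/7}).
$$
As $4p\le n/20$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
We may assume that $A$ is spread. The weak bound needed in Lemma~\ref{boot} holds by Lemma~\ref{start} in case (i), and by Lemma~\ref{basic}(b) in case (ii). So $K(n/10)\le K_0$. Take $p=\lfloor n/40\rfloor$, and choose an absolute constant $L$ with
$$
e^{-\phi L/8}\big(1+K_0\sqrt{10L}\big)\le\tfrac12 .
$$
Write $w=w'w''$ as above, and let $D$ be the coordinate projection onto the indices of $w''$. Then $\|DA\|_F^2\le Ln$, so $s_{n/10}(DA)\le\sqrt{10L}$. Since $B''D=B''$, Lemma~\ref{basic}(a) and \eqref{tele} give
$$
I-BDA=W''(I-B'DA).
$$
If $w'$ is nonempty, it follows that
$$
s_{3n/10}(I-BDA)\le s_{n/10}(W'')\big(1+s_{n/10}(B')\,s_{n/10}(DA)\big)\le\tfrac12 .
$$
If $w'$ is empty, then $I-BDA=W$. In that case either $\|W\|_F^2\ge3n/40$ and we are done, or again $s_{3n/10}(I-BDA)\le\frac12$.

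Thus $BDA$ has at least $7n/10$ singular values that are at least $\frac12$. Hence
$$
\tfrac7{20}n\le\|BDA\|_*\le\|B\|_F\|DA\|_F\le\|B\|_F\sqrt{Ln},
$$
and so $\|B\|_F^2\ge n/(9L)$.
\end{proof}

\subsection{The sharp constant}
To prove Theorem~\ref{short} we show that the cross terms in \eqref{cross} are asymptotically nonnegative on average. In this subsection $A$ is Gaussian and $\log m=o(n)$. Let $P_S$ project onto the orthogonal complement of the rows in $S$. We first show that a word with few distinct rows acts almost as a single projection.

\begin{lemma}\label{block}
Fix $0<\delta\le\frac14$. With high probability the following holds for every $S$ with $|S|\le\delta n$. The matrix $A_S$ has independent rows and at most $8\delta^2n$ singular values below $\frac12$, and every word whose set of indices is $S$ satisfies $\|W-P_S\|_*\le2\delta^{3/2}n$.
\end{lemma}

\begin{proof}
Put $G=A_SA_S^*$. Its determinant is a product of independent $\mathrm{Beta}(\frac{n-j}2,\frac j2)$ variables, $1\le j<|S|$. For $l=\lfloor n/4\rfloor$, the moment of order $-l$ of the $j$th factor is
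$$
\prod_{i=1}^l\Big(1+\frac j{n-j-2i}\Big)\le e^j .
$$
So $\E(\det G)^{-l}\le e^{\delta^2n^2/2}$. By Markov's inequality, $-\log\det G\le4\delta^2n$ except with probability $e^{-\delta^2n^2/3}$, for large $n$. There are only $e^{o(n^2)}$ sets $S$, so we may assume this for all of them.

Since $\tr G=|S|$, the eigenvalues $\lambda$ of $G$ satisfy $\sum(\lambda-1-\log\lambda)\le4\delta^2n$. Each term is nonnegative, and it exceeds $\frac12$ when $\lambda\le\frac14$. This proves the first claim. For the second, $W$ is the identity on the range of $P_S$ and preserves the span of the rows in $S$. By \eqref{tele} and Lemma~\ref{basic}(c),
$$
\|W-P_S\|_F^2=|S|-\sum_t\|u_t\|^2\le\sum_j(1-d_j^2)\le-\log\det G\le4\delta^2n .
$$
The rank of $W-P_S$ is at most $\delta n$, and the claim follows.
\end{proof}

The next lemma uses asymptotic freeness, due to Voiculescu \cite{V}, in its orthogonal form \cite{CS}. We need the following case. Take a fixed number of independent, uniformly distributed orthogonal projections in $\R^n$ whose normalized traces converge. Then the normalized trace of any fixed product of them converges in probability to the corresponding moment of free projections. The limits that appear below are Boolean cumulants of free variables, for which see \cite{FMNS}.

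\begin{lemma}\label{positive}
Fix $T$ and $l$. Let each of $X_1,\dots,X_l$ be a product of at most $Tn$ of the matrices $Q_i$, along a deterministic and possibly empty sequence of indices. Let $a$ be a uniform unit vector independent of these products, and put $Q=I-aa^*$. Then
$$
\E\,a^*X_1QX_2Q\cdots QX_la\ge-o(1)
$$
as $n\to\infty$, uniformly over the sequences of indices.
\end{lemma}

\begin{proof}
Expanding each $Q$ writes the quantity as a fixed polynomial $\beta$ in the numbers $a^*X_i\cdots X_ja$, $i\le j$. These numbers lie in $[-1,1]$. Given the products, each has mean $\frac1n\tr(X_i\cdots X_j)$ and variance $\bigO(1/n)$. So we may evaluate $\beta$ at the normalized traces instead.

Fix $\delta\le\frac14$, and cut the sequences into $\bigO(1/\delta)$ pieces of length at most $\delta n$. Group the indices according to the set of pieces in which they occur. This gives a bounded number of disjoint groups $J$. Replace the product over a piece with index set $S$ by $\prod_{J\subset S}P_J$, in any order. Repeated sweeps through $J$ converge to $P_J$, so the new product is a limit of products along words with index set $S$. By Lemma~\ref{block}, with high probability each replacement is a change of at most $4\delta^{3/2}n$ in $\|\cdot\|_*$. All factors are contractions. Hence the normalized traces, and with them $\beta$, change by $\bigO(\sqrt\delta)$.

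The $P_J$ are independent uniformly distributed projections. Every subsequence of dimensions has a further subsequence on which the pattern of groups and pieces is constant and $|J|/n\to\alpha_J$ for each $J$. Along it, the normalized traces converge to moments of free projections $p_J$ with traces $1-\alpha_J$.

We realize these projections on the free product Hilbert space \cite{VDN}. It has an orthonormal basis indexed by the finite strings of groups in which adjacent groups differ. Moments are computed as $\pr{\xi}{\,\cdot\,\xi}$, where $\xi$ is the empty string. For each string $\omega$ that does not begin with $J$, the operator $p_J$ acts on the pair of basis vectors $(\omega,J\omega)$ by
$$
\begin{pmatrix}1-\alpha_J&\sqrt{\alpha_J(1-\alpha_J)}\\ \sqrt{\alpha_J(1-\alpha_J)}&\alpha_J\end{pmatrix}.
$$
Let $Y_i$ be the product of the $p_J$ that corresponds to $X_i$. Undoing the expansion, we see that the limit of $\beta$ is
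$$
\pr{\xi}{Y_1(I-\xi\xi^*)Y_2\cdots(I-\xi\xi^*)Y_l\,\xi}.
$$
Every operator here has nonnegative entries in our basis, so this number is nonnegative. Since $\beta$ is bounded, the lower limit of the original expectation is at least $-\bigO(\sqrt\delta)$, for any choice of sequences. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{short}]
We choose a large $\mu$ and then a small $\delta$ at the end. Given $w$, call an index \emph{heavy} if it occurs more than $\mu$ times in $w$. Let $D$ be the coordinate projection onto the other indices. Cut $w$ into $N=\bigO(T/\delta)$ pieces of length at most $\delta n$, and delete repetitions inside each piece to obtain a word $\tilde w$. For both words put $Z=[W,BD]$ and $\cF=\|Z\|_F^2$, with this same $D$. Then $\cE(w)\ge\cF(w)$. By Lemma~\ref{basic}(b), the matrix $Z$ of any segment of either word has norm at most $\sqrt\mu$.

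\emph{Comparing $w$ with $\tilde w$.} Assume the conclusion of Lemma~\ref{block}. Let a piece with index set $S$ have matrices $W_0,B_0$ before the deletion and $\tilde W_0,\tilde B_0$ after it. Then $\|W_0-\tilde W_0\|_*\le4\delta^{3/2}n$. The matrix $B_0-\tilde B_0$ equals $(\tilde W_0-W_0)A_S^\dagger$ on the columns in $S$, and vanishes on the others. Split $A_S^\dagger$ into a part of norm at most $2$ and a part of rank at most $8\delta^2n$. Since $\|(B_0-\tilde B_0)D\|\le2\sqrt\mu$, interlacing of singular values gives
$$
\|(B_0-\tilde B_0)D\|_*\le8\delta^{3/2}n+16\sqrt\mu\,\delta^2n .
$$
Appending the piece replaces $Z$ by $W_0Z+[0,B_0D]$. So each piece increases $\|Z-\tilde Z\|_*$ by $\bigO(\sqrt\mu\,\delta^{3/2}n)$, and
\begin{equation}\label{compare}
|\cF(w)-\cF(\tilde w)|\le2\sqrt\mu\,\|Z-\tilde Z\|_*=\bigO(T\mu\sqrt\delta\,n).
\end{equation}

\emph{Concentration.} Fix $w$, and regard $\cF(\tilde w)$ as a function of the unit rows. Replace each $a_i$ by another unit vector $a_i'$. By the same recursion, a step with index $i$ contributes at most $3\sqrt\mu\|a_i-a_i'\|$ to the change of $\tilde Z$ in $\|\cdot\|_*$. There are at most $Tn$ steps, and each index occurs at most $N$ times in $\tilde w$. So $\cF(\tilde w)$ is Lipschitz with respect to $\|\cdot\|_F$, with constant $\Lambda=6\mu\sqrt{TNn}$. On a product of unit spheres of $\R^n$, a $\Lambda$-Lipschitz function deviates from its mean by more than $\rho$ with probability at most $2\exp(-c_2n\rho^2/\Lambda^2)$, where $c_2>0$ is absolute \cite{L}. There are only $e^{o(n^2)}$ words of length at most $Tn$. With high probability, all of them therefore satisfy
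\begin{equation}\label{conc}
\cF(\tilde w)\ge\E\cF(\tilde w)-\varepsilon n/4 .
\end{equation}

\emph{The expectation.} Let $i_t$ and $u_t$ now refer to $\tilde w$. As in \eqref{cross},
$$
\cF(\tilde w)=n-\sum_{i_t\text{ heavy}}\|u_t\|^2+2\sum_{\substack{t<t'\\ i_t=i_{t'}\text{ not heavy}}}\pr{u_t}{u_{t'}} .
$$
The last sum has at most $T\mu n$ terms. Split the product of projections in such a term at the occurrences of $Q_{i_t}$. This puts the term in the form of Lemma~\ref{positive}, with $a=a_{i_t}$, with $l\le2\mu$, and with $2T$ in place of $T$. So the last sum has expectation at least $-o(n)$.

Next let $t<t'$ be consecutive uses of a heavy row $a$, and let $V$ be the product of the projections strictly between them. Then
$$
\|u_t\|^2\le\|(I-aa^*)Va\|^2\le1-(a^*Va)^2\le2a^*(I-V)a .
$$
Here $V$ is independent of $a$, and $\tr(I-V)\le t'-t$ by the first identity in \eqref{tele}. So $\E\|u_t\|^2\le2(t'-t)/n$. Counting its last use as well, each heavy row contributes at most $1+2T$ in expectation. There are at most $Tn/\mu$ heavy rows. Hence, uniformly in $w$,
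$$
\E\cF(\tilde w)\ge n-(1+2T)Tn/\mu-o(n).
$$
Choose $\mu\ge4(1+2T)T/\varepsilon$, and then choose $\delta$ so that \eqref{compare} is at most $\varepsilon n/4$. Together with \eqref{conc}, this gives $\cE(w)\ge(1-\varepsilon)n$.
\end{proof}

\section{Fourier Examples}\label{sec:fourier}

Partial Fourier matrices behave differently because their rows lie on a smooth closed curve,
$$
a_j=a(\tau_j),\qquad a(\tau)=n^{-1/2}\big(e^{-2\pi i\nu\tau}\big)_{|\nu|\le d}.
$$
We turn the limit cycle into an equation for periodic functions, and then compare a function with its sampled step function. The latter device is familiar from Gr\"ochenig's work on irregular sampling \cite{G}. Norms of functions are taken in $L^2(\R/\mathbb Z)$.

\begin{proof}[Proof of Theorem~\ref{fourier}]
There are $m\ge1/h>n$ distinct nodes, so the rows span $\mathbb C^n$ and one sweep is a strict contraction. Thus $W\to0$, and the errors converge to a cycle $z_1,\dots,z_m$ that depends linearly on $r$. With $z_0=z_m$, there are scalars $c_j$ such that
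$$
z_j=z_{j-1}+c_ja_j,\qquad a_j^*z_j=r_j,\qquad\sum_jc_ja_j=0 .
$$
We must bound the squared Frobenius norm of the map $r\mapsto z_j$ for each $j$.

The last relation says that $\sum_jc_je^{-2\pi i\nu\tau_j}=0$ for $|\nu|\le d$. By the case $\nu=0$, there is a periodic, right-continuous step function $g$ of mean zero with jumps $c_j$ at $\tau_j$. The other cases show that $\hat g(\nu)=0$ for all $|\nu|\le d$. Define
$$
y(\tau)=z_j-g(\tau)a(\tau)\quad\text{for }\tau_j\le\tau<\tau_{j+1}.
$$
The jumps cancel, so $y$ is continuous and periodic, and $y'=-ga'$ between the nodes. Let $\bar y$ be the mean of $y$. Integrating the Fourier series of $y'$ gives
\begin{equation}\label{y}
y_\nu(\tau)=\bar y_\nu+\frac1{\sqrt n}\sum_{|\ell|>d}\frac{\nu}{\ell-\nu}\,\hat g(\ell)\,e^{2\pi i(\ell-\nu)\tau}.
\end{equation}
Put $f(\tau)=a(\tau)^*y(\tau)$ and $F=f+g$. For $|\nu|\le d$, formula \eqref{y} gives $\hat F(\nu)=\hat f(\nu)=\bar y_\nu/\sqrt n$. For $|\ell|>d$ it gives
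$$
\hat f(\ell)=\lambda_\ell\,\hat g(\ell),\qquad
\lambda_\ell=\frac1n\sum_{|\nu|\le d}\frac\nu{\ell-\nu}=\frac1n\sum_{|\nu|\le d}\frac{\nu^2}{\ell^2-\nu^2}\ge0 .
$$
The sign of $\lambda_\ell$ is the key point. It implies that $|\hat g(\ell)|$ and $|\hat f(\ell)|$ are both at most $|\hat F(\ell)|$. Moreover $\lambda_\ell\le n^2/(3\ell^2)$ for $|\ell|\ge n$. So $|\ell\hat f(\ell)|\le n|\hat F(\ell)|$ for every $\ell$, and
$$
\|g\|\le\|F\|,\qquad\|f'\|\le2\pi n\|F\| .
$$

The equation $a_j^*z_j=r_j$ reads $F(\tau_j)=r_j$. Hence $F=\rho+\zeta$, where $\rho=r_j$ and $\zeta=f-f(\tau_j)$ on $[\tau_j,\tau_{j+1})$. Clearly $\|\rho\|\le\sqrt h\|r\|$. By the Cauchy--Schwarz inequality on each interval,
$$
\|\zeta\|\le h\|f'\|\le2\pi nh\|F\|\le\tfrac12\|F\| .
$$
It follows that
\begin{equation}\label{stable}
\|g\|\le\|F\|\le2\sqrt h\,\|r\|,\qquad\|\zeta\|\le4\pi nh^{3/2}\|r\| .
\end{equation}

Now write
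$$
y(\tau_j)=\sqrt n\,\big(\hat\rho(\nu)\big)_{|\nu|\le d}+\sqrt n\,\big(\hat\zeta(\nu)\big)_{|\nu|\le d}+\big(y(\tau_j)-\bar y\big).
$$
Each of the three terms is a linear function of $r$, and we bound its Frobenius norm. The first has entries of modulus at most $\sqrt n\,h_i$ in column $i$, which gives $n(\sum_ih_i^2)^{1/2}$. The second has rank at most $n$, so \eqref{stable} gives $4\pi n^2h^{3/2}$. For the third, the map $g\mapsto y(\tau_j)-\bar y$ in \eqref{y} has squared Hilbert--Schmidt norm
$$
\frac1n\sum_{|\nu|\le d}\ \sum_{|\ell|>d}\frac{\nu^2}{(\ell-\nu)^2}\le\frac{2d^2}n\sum_{i=1}^n\sum_{l\ge i}\frac1{l^2}\le n\log(en).
$$
With \eqref{stable} this gives $2\sqrt{nh\log(en)}$. Finally, $z_j=r_ja_j+Q_jy(\tau_j)$ is an orthogonal decomposition, and $r\mapsto r_ja_j$ has Frobenius norm one. This proves \eqref{fbound}.

For equispaced nodes, $h=\sum_jh_j^2=1/m$. For independent uniform nodes, the gaps are distributed, up to relabeling, as $m$ independent exponential variables divided by their sum. So with high probability $h\le2(\log m)/m$ and $\sum_jh_j^2=(2+o(1))/m$. In both cases the assumptions on $m$ give $nh\to0$, and they make the last two terms inside the square in \eqref{fbound} of order $o(n/\sqrt m)$.
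\end{proof}

It remains to compare this with the random order on the same matrices. Appending an index $i$ to a word changes $\cE$ by $1-\|a_i^*[W,B]\|^2$. If $i$ is uniform, the expected change is at least $1-\|A\|^2\cE/m$. The empty word has $\cE=n\ge m/\|A\|^2$, so by induction randomized Kaczmarz satisfies
$$
\E\,\cE(w)\ge m/\|A\|^2
$$
at every step. For equispaced nodes, $A^*A=\frac mnI$. For $m\ge n\log^2n$ uniform nodes, the matrix Chernoff inequality \cite{T} shows that all eigenvalues of $A^*A$ are $(1+o(1))m/n$ with high probability. In both cases $R=(1+o(1))n$ and $\E\,\cE(w)\ge(1-o(1))n$.

For example, take $m=n^2$ random nodes. The random order then has mean square error at least $(1-o(1))n\gamma^2$ at every step. The same projections in sorted order have limiting mean square error at most $(3+o(1))\gamma^2$.

\begin{thebibliography}{99}

\bibitem{ADW} R.~Aharoni, P.~Duchet and B.~Wajnryb. Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.}, 103:134--138, 1984.

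\bibitem{BL} Bandlimited signal reconstruction from orthogonally-projected data. arXiv:2505.08963, 2025.

\bibitem{BB} E.~H. Bergou, S.~Boucherouite, A.~Dutta, X.~Li and A.~Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.

\bibitem{CEG} Y.~Censor, P.~P.~B. Eggermont and D.~Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numer. Math.}, 41:83--92, 1983.

\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264:773--795, 2006.

\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22:60--65, 2003.

\bibitem{DABR} C.~De~Sa, T.~D. Ahle, Y.~Bulatov and C.~R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

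\bibitem{Ea} A.~Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

\bibitem{EGW} E.~N. Epperly, G.~Goldshlager and R.~J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

\bibitem{FMNS} M.~Fevrier, M.~Mastnak, A.~Nica and K.~Szpojankowski. Using Boolean cumulants to study multiplication and anti-commutators of free random variables. \emph{Trans. Amer. Math. Soc.}, 373, 2020.

\bibitem{G} K.~Gr\"ochenig. Reconstruction algorithms in irregular sampling. \emph{Math. Comp.}, 59:181--194, 1992.

\bibitem{HH} P.~C. Hansen and M.~E. Hochstenbach. On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498, 2026.

\bibitem{K} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.}, 109:101--104, 1994.

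\bibitem{L} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem{MM} N.~F. Marshall and O.~Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. \emph{SIAM J. Matrix Anal. Appl.}, 44:312--330, 2023.

\bibitem{Me} R.~K. Meany. A matrix inequality. \emph{SIAM J. Numer. Anal.}, 6:104--107, 1969.

\bibitem{N} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010. arXiv:0902.0958.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, no.~82, 2013.

\bibitem{SR} S.~Shvaiko and E.~Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

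\bibitem{T} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{V} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\bibitem{VDN} D.~Voiculescu, K.~Dykema and A.~Nica. \emph{Free Random Variables}. Amer. Math. Soc., 1992.

\bibitem{WAL} C.~Wang, A.~Agaskar and Y.~M. Lu. Randomized Kaczmarz algorithm for inconsistent linear systems: an exact MSE analysis. arXiv:1502.00190, 2015.

\bibitem{ZF} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34:773--793, 2013.

\end{thebibliography}
\end{document}
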